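# The Reach-Avoid Problem with Closed Obstacles and One Angle Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constant-rate multi-mode system, a controller steers real variables by choosing at each moment one of finitely many rate vectors. Krishna, Kumar, Somenzi, Touri and Trivedi proved that reachability is decidable when the obstacles are finitely many closed polytopes. We show that this fails if one variable is an angle. The problem is then undecidable for a fixed system with five variables, in a fixed open safety set covered by finitely many bounded convex cells. Four variables suffice if quadratic inequalities are allowed. The same method gives a fixed finite collection of non-convex polyhedra in three-space, each translating at speed at most one, for which contact-free motion planning is undecidable among static polytopes and one uniformly rotating box. Without any angle, the problem is undecidable in dimension four for every first-order obstacle language that includes polynomial inequalities and defines an open subset of the line with infinitely many components.

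## 1 Introduction

A vehicle that can follow every path needs only a connectivity test to plan its motion, and this test is decidable for semialgebraic free spaces [14]. Angles cause no difficulty there. The situation changes when the vehicle is limited to a few motion primitives. Constant-rate multi-mode systems [1] are a basic model of such a vehicle.

Krishna et al. [9] showed that reachability for these systems is undecidable among general polyhedral obstacles, but decidable among closed ones. With closed obstacles the safety set is a finite union of open convex cells, and a run never gains by returning to a cell. Their paper ends by proposing semi-algorithms for polyhedral objects and further work on termination checks.

We prove three limits on extending their decidability theorem.

- It fails with one angle variable, even though the safety set is open and has a finite cell cover (Theorem 3). For such sets, with bounded cells, failure requires that the modes can produce a pure turn in exactly one direction (Theorem 4).
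- It fails for polyhedral objects in three-space if one object rotates. The others need only translate, each under its own speed limit (Theorem 5).
- It fails in ordinary Euclidean space for every first-order language over the real field that defines a one-dimensional open set with no finite cell cover. This includes languages with a decidable theory (Theorem 6).

The reduction in [9] keeps the state on lower-dimensional faces, where equations hold exactly. An open safety set always permits errors. We let the system store its own tolerance and shrink it fast enough that the errors are summable.

Blondin et al. [3] extended the undecidability result of [9] to temporal specifications over bounded closed zones. For a single robot of bounded speed among moving obstacles, Canny and Reif [4] proved NP-hardness in the plane, and Reif and Sharir [12] proved PSPACE-hardness in three-space. Sutner and Maass [15] proved PSPACE-hardness among periodically moving planar obstacles. Computing with interlocking rigid parts goes back to Reif [11], and Reif and Sun [13] obtained undecidability using frictional contact. Our objects never touch.

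Henzinger and Raskin [8] showed that undecidability for hybrid automata survives robust semantics. Those automata have discrete control, which can prescribe the rate of a variable, whereas here every mode is always available. Encoding a counter by a negative power is standard [7]. For the effect of noise of a fixed size, see [2,6].

## 2 Motivating Example

Consider two variables $a,b$, each with speed at most 1, and a clock of period 2. Fix a small $\varepsilon>0$. Require $|a+b|<\varepsilon$ at even times and $|a+b-2|<\varepsilon$ at odd times. The safety set is open, and the number of cells needed to cover it does not depend on $\varepsilon$.

To meet these deadlines, both variables must run forward at almost full speed and then back. Hence $a-b$ changes by less than $2\varepsilon$ per time unit. It can change by $\varepsilon$ per period, through the displacements $(1,1-\varepsilon/2)$ and $(-1+\varepsilon/2,-1)$. So the system can move from $(0,0)$ to $(1,-1)$, but it needs on the order of $1/\varepsilon$ periods.

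Thus returning to a cell can help. Moreover, $a-b$ acts as a memory with error $O(\varepsilon)$ per period, although nothing constrains it directly. Our reductions store two counters in this way and make $\varepsilon$ a function of the stored values.

## 3 Problem Formulation

**Vectors.** We write $x\le y$ for the coordinatewise order, and call $x,y$ *comparable* if $x\le y$ or $y\le x$. The all-ones vector is $\mathbf 1$. Polytopes are given by rational linear inequalities and, as in [9], need not be bounded.

**Definition 1.** A *multi-mode system* (MMS) $\mathcal H$ is a finite set of rate vectors in $\mathbb Q^n$, called modes. A *run* is a finite sequence of straight moves, each following one mode for a nonnegative time. It is *safe* in $S$ if all its points lie in $S$. We write $\operatorname{cone}(\mathcal H)$ for the set of nonnegative combinations of modes.

**Theorem 1 ([1]; see [9, Theorem 1]).** *If $S$ is open and convex and $x,y\in S$, there is a safe run from $x$ to $y$ if and only if $y-x\in\operatorname{cone}(\mathcal H)$.*

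**Theorem 2 ([9]).** *Safe reachability between rational points is decidable if the complement of $S$ is given as a finite union of closed convex polytopes.*

**Definition 2 (Periodic reachability).** Let $v\in\mathbb Q^n$ be nonzero and let $S+v=S$. The *periodic reachability problem* asks whether a safe run leads from $x_s$ to a point of $x_t+\mathbb Zv$. We call $S$ *polyhedral* if it is given as the union of the $\mathbb Zv$-translates of finitely many bounded open convex polytopes. These translates are its *cells*.

After a linear change of coordinates, this is reachability on the cylinder $\mathbb R^{n-1}\times(\mathbb R/\mathbb Z)$. The last variable is an angle measured in turns. On the cylinder, a polyhedral $S$ has a finite cell cover, and its complement consists of finitely many closed convex polytopes.

Let $\mathcal H_n$ be the MMS whose modes are the $n$ unit vectors. Our main result is the following.

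**Theorem 3.** *For $n=4,5$ there are an open set $S_n\subseteq\mathbb R^n$ of period $\mathbf 1$ and a rational target for which periodic reachability in $\mathcal H_n$ is undecidable, with the rational start state as the only input. The set $S_5$ is polyhedral. The set $S_4$ is the union of the translates of finitely many bounded sets, each defined by strict linear and quadratic inequalities with rational coefficients.*

We may take the mean of the coordinates as the angle. It advances at the same rate in every mode, so it is a clock. The case $n=4$ then describes a point with four available velocities in a periodically changing region of three-space.

## 4 Decidability

We first identify two cases in which the argument of [9] survives.

**Theorem 4.** *Periodic reachability in polyhedral safety sets is decidable if $\operatorname{cone}(\mathcal H)$ contains both $v$ and $-v$, or neither.*

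*Proof.* A *witness* consists of cells $P_1,\dots,P_L$ and points $p_0=x_s,p_1,\dots,p_L$ such that
$$p_L\in x_t+\mathbb Zv,\qquad p_{j-1},p_j\in P_j,\qquad p_j-p_{j-1}\in\operatorname{cone}(\mathcal H).$$
By compactness and Theorem 1, a witness exists exactly when a safe run does. Since cells are bounded, each $L$ gives finitely many candidate sequences, and each is checked by linear programming. It remains to bound $L$.

Suppose the cone contains $\pm v$. If $P_j=P_i+kv$ with $i<j$, translate the witness from $p_j$ onward by $-kv$ and join $p_{i-1}$ directly to $p_j-kv$. So a shortest witness uses at most one translate of each cell.

Suppose it contains neither. Choose a bounded box $Q$ with $S\subseteq Q+\mathbb Rv$. Every safe run lies in $(x_s+\operatorname{cone}(\mathcal H))\cap(Q+\mathbb Rv)$. This polytope has trivial recession cone, so it is bounded. We can list the finitely many cells that meet it, and a shortest witness repeats none of them. ∎

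## 5 Undecidability

In this section we prove Theorem 3. Put $d=n-2\in\{2,3\}$.

### 5.1 Counter Machines with Errors

Fix a deterministic two-counter machine $\mathcal M$ with $N$ instructions, including distinct initial and halting instructions $\ell_0$ and $\ell_{\rm halt}$. Its input $m$ is a power of two, and its counters start at $(m,0)$. We require that:

1. halting on input $m$ is undecidable;
2. a counter is never decremented at zero;
3. no configuration occurs twice in a run.

To obtain $\mathcal M$, take a universal register machine, add a register that counts steps, and apply Minsky's prime-power encoding [10]. A non-halting run then has unbounded counters. By determinism, neither such a run nor a halting run can repeat a configuration.

An increment or decrement instruction gives one *transition*, and a test gives two. We represent the counter value $c_i$ by $z_i\approx4^{-c_i}$. For a transition $e$ and $i=1,2$, set $\lambda_i(e)=4$ if $e$ increments $c_i$, set $\lambda_i(e)=1/4$ if it decrements $c_i$, and set $\lambda_i(e)=1$ otherwise. Always set $\lambda_3(e)=10$.

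The zero branch of a test of $c_i$ has the *guard* $z_i>1/2$. The other branch has the guard $z_i<1/2$. The remaining transitions have no guard.

Let $\eta=1/(1000N)$. Define a *margin* $\mu$ and an initial vector $z^0$ by
$$
\begin{array}{lll}
d=3:&\mu(z)=z_3,&z^0=(4^{-m},1,4^{-m}),\\
d=2:&\mu(z)=\min(z_1,z_2)^2,&z^0=(4^{-m},1).
\end{array}
$$

A *noisy run* is a path $e_1,\dots,e_T$ of transitions from $\ell_0$, together with positive vectors $z^1,\dots,z^T\in\mathbb R^d$, such that $z^t$ satisfies the guard of $e_t$ and
$$|\lambda_i(e_t)z_i^t-z_i^{t-1}|\le50\eta\,\mu(z^{t-1})\qquad(i\le d).\tag{1}$$
The true computation, with $z_i^t=z_i^{t-1}/\lambda_i(e_t)$, is a noisy run with entries in $(0,1]$. We call it the *exact run*.

**Lemma 1.** *Every noisy run follows the transitions of the true computation.*

*Proof.* Suppose $e_1,\dots,e_{t-1}$ are correct, with counter values $c^0,\dots,c^{t-1}$. The transition $e_t$ can be wrong only at a test. In that case put $c^t=c^{t-1}$. Let $y_i^s=4^{c_i^s}z_i^s$. Then $y_i^0=1$, and for $s<t$,
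$$|y_i^{s+1}-y_i^s|\le50\eta\,4^{c_i^s}\mu(z^s).$$
We claim that $|y_i^s-1|<1/2$ for $s\le t$ and $i=1,2$.

If $d=3$, then (1) gives $z_3^s\le4^{-m}8^{-s}$. Since $c_i^s\le m+s$, the total error is at most $50\eta\sum_s2^{-s}<1/2$.

If $d=2$, use induction on $s$. While the claim holds,
$$4^{c_i^s}\mu(z^s)\le\tfrac94\,4^{-\max(c_1^s,c_2^s)}\le\tfrac94\,2^{-c_1^s-c_2^s}.$$
Each pair of counter values occurs at most $N$ times, because configurations do not repeat. So the total error is at most $50\eta\cdot\frac94\cdot4N=9/20$.

By the claim, $c_i^t=0$ implies $z_i^t>1/2$, and $c_i^t\ge1$ implies $z_i^t<3/8$. The guard therefore forces the correct branch. ∎

The next lemma is the memory of Section 2. For $k>d$, let
$$W_k=\Big\{u\in\mathbb R^k:\ 0<u_i<16\text{ for }i\le d,\quad\Big|\sum_{i=1}^ku_i\Big|<\eta\,\mu(u)\Big\},$$
where $\mu$ is applied to the first $d$ entries.

**Lemma 2.** *Let $u^0,\dots,u^r\in W_k$ with $r\le7$, and suppose consecutive vectors are comparable. Then $\|u^r-u^0\|_1\le42\eta\,\mu(u^0)$.*

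*Proof.* For comparable $u,u'\in W_k$,
$$\Delta:=\|u'-u\|_1=\Big|\sum_iu_i'-\sum_iu_i\Big|<\eta\big(\mu(u)+\mu(u')\big).$$
Also $\mu(u')\le\mu(u)+32\Delta$. Hence $\Delta\le3\eta\mu(u)$ and $\mu(u')\le(1+96\eta)\mu(u)$. Since $(1+96\eta)^7<2$, each step has length at most $6\eta\mu(u^0)$. ∎

### 5.2 Reduction

The $n$ variables form a shift register. At any moment $w=n-1=d+1$ of them hold data, while the remaining one rises to its next value.

**Letters.** Add a dummy transition $e_0$ into $\ell_0$, with no predecessor, and a loop $e_{\rm halt}$ at $\ell_{\rm halt}$. Neither has a guard. A *letter* is a pair $(e,j)$ with $1\le j\le w$.

Assign pairwise disjoint open rational intervals $I_a\subset(0,1)$ to the letters. A number $x\in k+I_a$, with $k\in\mathbb Z$, has *level* $k$ and *letter* $a$. Its *content* is the image of $x-k$ under the increasing affine bijection $I_a\to(-4,4)$.

**Frames.** A *frame* is a word
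$$(e,r+1)\cdots(e,w)\,(f,1)\cdots(f,r),\qquad0\le r\le d,$$
where $f$ leaves the instruction that $e$ enters. For $r=0$ we call it the *block* of $e$. A frame is *final* if it contains a letter of $e_{\rm halt}$. Its last letter is then also a letter of $e_{\rm halt}$.

Given contents for a non-final frame, define its *reading* $u\in\mathbb R^w$ as follows. For $j>r$, $u_j$ is the content of $(e,j)$. For $j\le r$, it is $\lambda_j(f)$ times the content of $(f,j)$. The contents are *admissible* if $u\in W_w$ and, when $r=0$, $u$ satisfies the guard of $e$. For a final frame, all contents are admissible.

**Safety set.** Index the coordinates modulo $n$. For $k\in\mathbb Z$, an index $i$ and a frame $\pi=\pi_0\cdots\pi_{w-1}$, the *piece* $P(k,i,\pi)$ of level $k$ consists of the points $x$ such that:

- $x_{i+j}$ has level $k+j$ and letter $\pi_j$, for $0\le j<w$;
- the contents of these $w$ *data coordinates* are admissible;
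- the *spare coordinate* satisfies $k-1<x_{i+w}<k+w+1$.

A piece is final if its frame is. Let $S_n$ be the union of all pieces. Pieces are bounded and open, and $P(k,i,\pi)+\mathbf 1=P(k+1,i,\pi)$. For $d=3$ they are convex polytopes. For $d=2$ the only nonlinear conditions are $|u_1+u_2+u_3|<\eta u_j^2$ for $j=1,2$. So $S_n$ has the required form.

**Start and target.** In $x_s$, coordinates $0,\dots,w-1$ have levels $0,\dots,w-1$ and spell the block of $e_0$, with contents $(z^0,-\sum_iz_i^0)$. In $x_t$ they have the same levels and spell the block of $e_{\rm halt}$, with zero contents. In both points coordinate $w$ equals 1.

### 5.3 Correctness of the Reduction

**Lemma 3.** *If $\mathcal M$ halts, a safe run leads from $x_s$ to $x_t+\mathbb Z\mathbf 1$.*

*Proof.* Concatenate the blocks of $e_0$, of the true transitions $e_1,\dots,e_T$, and of infinitely many copies of $e_{\rm halt}$. Give block $t\le T$ the contents $(z^t,-\sum_iz_i^t)$ from the exact run. Give the other blocks zero contents. Number the letters from 0, and let $y_k$ be the number of level $k$ with the $k$th letter and content.

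At stage $k=0,1,\dots$, raise coordinate $k+w$ to $y_{k+w}$. Its previous value is $y_{k-1}$, or 1 if $k=0$. The other coordinates hold $y_k,\dots,y_{k+w-1}$. If their frame is not final, its reading is $(z^t,-\sum_iz_i^t)$ with $t=\lfloor k/w\rfloor$, which is admissible. So the move stays in one piece.

When $k$ is a large multiple of $nw$, stage $k$ passes through $x_t+k\mathbf 1$. ∎

**Lemma 4.** *If distinct pieces $P(k,i,\pi)$ and $P(k',i',\pi')$ meet and $k\le k'$, then $k'=k+1$ and $i'=i+1$. Moreover, the last $w-1$ letters of $\pi$ are the first $w-1$ letters of $\pi'$. This remains true if the bounds on the spare coordinates are dropped.*

*Proof.* The pieces share at least $w-1$ data coordinates, which have distinct levels at a common point. So the two ranges of $w$ consecutive levels share at least $w-1$ integers, and $k'-k\le1$. Any shared coordinate gives $i'-i\equiv k'-k\pmod n$. Letters on shared coordinates agree. In particular, $k'=k$ would make the pieces equal. ∎

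**Lemma 5.** *If a safe run from $x_s$ reaches a final piece, then $\mathcal M$ halts.*

*Proof.* Let $P_0$ be the piece with $k=i=0$ and the block of $e_0$ as its frame. Runs of $\mathcal H_n$ are nondecreasing. By compactness there are pieces $P_0,\dots,P_L$, with $P_L$ final, and points
$$x_s=p_0\le p_1\le\dots\le p_L,\qquad p_j\in P_{j-1}\cap P_j\quad(j\ge1).$$
Choose such a chain with $L$ minimal. No piece repeats, and only $P_L$ is final. By Lemma 4, consecutive levels differ by one, and $i\equiv k\pmod n$ throughout.

*The levels increase.* In a piece of level $k+1$, coordinate $k+w\equiv k-1$ has level $k+w$. That coordinate cannot decrease, so the chain never visits level $k-1$ afterwards. Likewise it never visits level $-1$, since coordinate $w$ starts at 1.

A first descent would therefore give three consecutive pieces of levels $k,k+1,k$. The third is not final, because its last letter also occurs in the second. So the chain continues, necessarily to level $k+1$.

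These four distinct pieces share a word of $w-1$ letters, which must have two extensions on the left and two on the right. Two left extensions are possible only if the word begins with some $(e,1)$. It then ends with $(e,w-1)$ and has only one right extension. This is a contradiction.

*The contents form a noisy run.* The frames now spell the blocks of a path $e_0,e_1,\dots,e_T$ into $\ell_{\rm halt}$, and $P_{tw}$ carries the block of $e_t$. Let $z^t$ be the first $d$ contents of this block at $p_{tw}$. This vector is positive and satisfies the guard of $e_t$.

Fix $t<T$. For $j=tw,\dots,tw+d$, list the reading of $P_j$ at $p_j$ and then at $p_{j+1}$. This gives $2w\le8$ vectors of $W_w$. Two readings in one piece are comparable because $p_j\le p_{j+1}$. Two consecutive readings at one point are comparable because they differ in at most one entry.

The first vector begins with $z^t$. The last begins with the numbers $\lambda_i(e_{t+1})z_i^{t+1}$. Lemma 2 gives (1), so by Lemma 1 the true computation reaches $\ell_{\rm halt}$. ∎

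*Proof (of Theorem 3).* Only $x_s$ depends on $m$, and every point of $x_t+\mathbb Z\mathbf 1$ lies in a final piece. Apply Lemmas 3 and 5. ∎

In particular, no computable function of the start state bounds the length of a shortest witness in $S_5$, although its cell cover is fixed.

## 6 Objects with Polyhedral Shapes

A *robot* is a connected finite union of compact, full-dimensional convex polytopes in $\mathbb R^3$. It moves by translation. A *placement* gives the displacement of each robot. It is *contact-free* if the robots are disjoint from each other and from all obstacles.

Among static closed polytopes, the forbidden placements form a finite union of closed convex polytopes, so Theorem 2 applies. One rotating object changes this.

**Theorem 5.** *There are finitely many robots, finitely many static compact convex polytopes, and one box rotating about a fixed axis at a quarter turn per time unit, for which the following is undecidable. Given two rational placements, is there a contact-free motion from the first, at time 0, to the second, with every robot moving at speed at most 1?*

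*Speed may be measured in the Euclidean or the maximum norm. The arrival time may be free or restricted to whole turns of the box.*

For the maximum norm and $r$ robots, this is an MMS with modes $\{\pm1\}^{3r}\times\{1/4\}$, whose last variable is the angle of the box. Indeed, the contact-free states form an open set, so Theorem 1 replaces each sufficiently short part of a motion by a finite run.

### 6.1 A System of Sliders

Take $d=3$ and $W=W_5$. Label the instructions by the numbers $q_\ell\in\{1/N,2/N,\dots,1\}$, with label 1 for $\ell_{\rm halt}$. A vector in $W$ will hold $z$, a label, and a checksum.

Let $\Gamma$ consist of the pairs $(u,u')\in W\times W$ for which either $u_4>1-\frac1{2N}$, or some transition $e$ of $\mathcal M$ from $\ell$ to $\ell'$ has its guard satisfied by $u'$ and
$$|u_4-q_\ell|<\tfrac1{2N},\qquad|u_4'-q_{\ell'}|<\tfrac1{4N},\qquad|\lambda_i(e)u_i'-u_i|<\eta u_3\quad(i\le3).$$

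Consider two banks $A,B\in\mathbb R^5$ of *sliders*, each coordinate having speed at most 4. Impose the following *checks* at integer times.

| Time modulo 4 | Check |
|---|---|
| 0 | $(B,A)\in\Gamma$ |
| 1 | $A-4\cdot\mathbf 1\in W$ |
| 2 | $(A,B)\in\Gamma$ |
| 3 | $B-4\cdot\mathbf 1\in W$ |

Initially $B=(1,1,1,1,-4)$, and $A$ is $(z^0,q_{\ell_0})$ followed by the entry that makes its sum zero. The target is $A=B=u^*$, where $u^*=(1,1,1,10,-13)$.

**Lemma 6.** *If $\mathcal M$ does not halt, no slider motion that passes the checks reaches the target. If $\mathcal M$ halts, such a motion reaches it at a time divisible by 4.*

*Proof.* Suppose $\mathcal M$ does not halt. Let $u^t$ be $A(2t)$ for even $t$ and $B(2t)$ for odd $t$. Let $\bar u^t$ be the same bank at time $2t+2$.

Subtract $4\cdot\mathbf 1$ from that bank at time $2t+1$. The result lies in $W$, and by the speed limit it is below both $u^t$ and $\bar u^t$. Lemma 2 gives
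$$\|\bar u^t-u^t\|_1\le42\eta u_3^t.$$
The checks also give $(\bar u^t,u^{t+1})\in\Gamma$.

Assume inductively that the first three entries of $u^0,\dots,u^t$ form a noisy run ending at $\ell$, and that $|u_4^t-q_\ell|<1/(4N)$. By Lemma 1, $\ell\ne\ell_{\rm halt}$. Since $u_3^t\le1$, we have $|\bar u_4^t-q_\ell|<1/(2N)$. So membership in $\Gamma$ comes from a transition $e$ leaving $\ell$, and
$$|\lambda_i(e)u_i^{t+1}-u_i^t|\le\eta\bar u_3^t+42\eta u_3^t\le50\eta u_3^t.$$
The induction continues. Thus $A_4<1$ at even times and $A_4<9$ at all times, which excludes the target.

For the converse, define the *intended motion*. Let $u^t$ consist of the exact vector $z^t$, the true instruction label, and the entry making the sum zero. Put $u^{-1}=B(0)$. During $[2t,2t+2]$, the bank holding $u^t$ moves by $4\cdot\mathbf 1$ and back. The other bank moves linearly from $u^{t-1}$ to $u^{t+1}$, at no more than half speed.

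If $\mathcal M$ halts at step $T$, put $u^{T+1}=u^T$. Continue along the segment to $u^*$ in steps of maximum norm at most 2. This segment lies in $W$ and has fourth entry at least 1, so all checks pass. Finish with two full periods in which both banks store $u^*$. ∎

### 6.2 Enforcing the Checks by Shapes

**The box.** Its axis is vertical. Relative to the axis, its cross-section at time 0 is $[\frac1{10},\frac3{10}]\times[-\frac1{10},\frac1{10}]$. Put $\theta=\pi t/2$, and let $n_k$ be the horizontal unit vector at angle $k\pi/2$, for $k=0,\dots,3$. The minimum of $n_k\cdot x$ over the box is
$$h_k(t)=\tfrac15\cos(\theta-k\pi/2)-\tfrac1{10}\big(|\cos\theta|+|\sin\theta|\big).$$
Every point of the box has speed below $1/2$, so $h_k$ is $\frac12$-Lipschitz. Set $g_j=\max_{k\ne j}(h_k+\frac1{10})$. Then
$$g_j(t)=0\ \text{ for }t\in j+4\mathbb Z,\qquad g_j(t)\ge\tfrac1{50}\operatorname{dist}(t,j+4\mathbb Z).\tag{2}$$
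For the inequality, reduce $\psi=\theta-j\pi/2$ to $[-\pi,\pi]$. Since $|\cos\psi|\le1$, we get $g_j\ge\frac1{10}\max(|\sin\psi|,-\cos\psi)\ge|\psi|/50$.

**Links.** A *link* between robots with displacements $p,p'$ is a strict linear inequality in $p-p'$, or a disjunction of two such inequalities with independent normals. We also allow links to the ground, for which $p'=0$.

**Lemma 7.** *Fix $\beta>0$ and finitely many links among finitely many robots. Designate four robots as followers, with displacements $p_0,\dots,p_3$. The shapes, the static obstacles and the height of the box can be chosen so that the following holds. A placement with displacements in $[-\beta,\beta]^3$ is contact-free at time $t$ exactly when all links hold and $n_k\cdot p_k<h_k(t)$ for all $k$.*

*Proof.* A link has the form $p-p'\notin b+K$, where $K\ne\mathbb R^3$ is a closed convex polyhedral cone with nonempty interior. Give the link a private cube, written $\Lambda Q$ in local coordinates, where $Q=[-1,1]^3$. Give the first robot the part $(-K)\cap\Lambda Q$ and the second the part $(b+K)\cap\Lambda Q$. For $\Lambda\ge2\beta$, these parts meet exactly when $p-p'\in b+K$. Parts given to the ground are the static obstacles.

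Use one more cube centred on the axis, and let the box span its height. Choose four disjoint closed horizontal slabs in it. Give follower $k$ the part of slab $k$ with $n_k\cdot x\le0$. For large $\Lambda$, this part avoids the box exactly when $n_k\cdot p_k<h_k(t)$.

It remains to connect the parts of each robot. First draw the layout at scale $\Lambda=1$, with disjoint cubes, all offsets $b$ equal to zero, and the box replaced by its axis. Each part has a point on the boundary of its cube that lies in no other part and off the axis. For a link, choose this point in the interior of $K$ or $-K$.

Join the points belonging to each robot by rational polygonal arcs outside the cubes. In three dimensions, arcs of different robots can be kept disjoint. Thicken them slightly to polyhedral rods. Apart from the intended pairs, parts and rods of different bodies are now at positive distance.

Scale this layout by a large $\Lambda$, and restore the offsets and the box. The rods remain attached. The unintended gaps grow linearly in $\Lambda$, so displacements bounded by $\beta$ cannot close them. ∎

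**Clauses.** Write a displacement as $(X,Y,Z)$. Represent the sliders by ten *data robots*, each with slider value $4X$ and the ground link $Z<0$.

Each check is a positive Boolean combination of strict linear inequalities. Write it as a conjunction of clauses $F>0$, where $F$ is a maximum of nonconstant affine functions of the data robots' $X$-coordinates. Scale each $F$ so that the absolute values of all its linear coefficients sum to at most $1/150$. For a clause checked at times $j$ modulo 4, we will enforce
$$\Phi:=g_j+F>0\quad\text{at all times.}\tag{3}$$

The expression $\Phi$ is built by binary sums and maxima. Its leaves are $h_k+\frac1{10}$ and terms $\alpha X_0+\gamma$, where $\alpha\ne0$ and $X_0$ belongs to a data robot. We give each subexpression an *output robot* whose $Z$-coordinate is forced to be below its value.

- For $h_k+\frac1{10}$, use follower $k$ with the ground link $Z<n_k\cdot p_k+\frac1{10}$.
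- For $\alpha X_0+\gamma$, use a new robot with links $Z+\alpha X<Z_0+\alpha X_0+\gamma$ and $\alpha X>0$. Here $Z_0<0$ belongs to the same data robot.
- For a sum or maximum with input outputs $Z',Z''$, use three new robots $a,b,c$, of which $c$ is the output. Impose
$$Z_a<Z',\qquad X_a<Z_a,\qquad X_b<X_a,\qquad Z_b<Z''.$$
For a sum, add $X_c+Z_c<X_b+Z_b$ and $X_c>0$. For a maximum, add $Z_c<X_c$ and the disjunction $(X_c<X_b$ or $Z_c<Z_b)$.

Finally, require $Z>0$ for the output of each $\Phi$. By induction on expressions, these conditions imply (3).

**Standard placements.** Given the time, the slider values and $0<\delta\le1$, allow each data robot any $Z_0\in[-\delta,0)$. Place the other robots as follows, with unspecified coordinates zero.

- Follower $k$ has $n_k\cdot p_k=h_k-\delta$ and $Z=h_k+\frac1{10}-2\delta$.
- A leaf robot has $X=\delta\operatorname{sign}\alpha$ and $Z=\alpha X_0+\gamma-(|\alpha|+2)\delta$.
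- At a binary node, $Z_a=Z'-\delta$, $X_a=Z'-2\delta$, $X_b=Z'-3\delta$ and $Z_b=Z''-\delta$.
- At a sum, $X_c=\delta$ and $Z_c=X_b+Z_b-2\delta$. At a maximum, $X_c=\max(X_b,Z_b)-\delta$ and $Z_c=X_c-\delta$.

All conditions hold except possibly the final ones, $Z>0$. There is a fixed integer $C\ge1$ such that each final output is at least $\Phi-C\delta$, and each displacement listed above is $C$-Lipschitz in $\delta$.

Standard placements along intended motions are bounded independently of $m$. Choose a larger rational bound $\beta$, add ground links confining every displacement to $(-\beta,\beta)^3$, and apply Lemma 7.

### 6.3 Correctness

*Proof (of Theorem 5).* Let $\nu>0$ be the least value of any clause $F$ at its checks, taken over the first two periods of the intended motion and over a period in which both banks store $u^*$. This rational number is computable from $m$. Choose a rational $\delta_0>0$ with $C\delta_0<\min(\nu,1/4)$.

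Take the standard placements of the initial and target slider values, at box angle zero, with $\delta=\delta_0$ and $Z_0=-\delta_0$. These are the start and target placements.

Suppose a contact-free motion joins them, in either norm. By continuity and the ground links, its displacements stay in $(-\beta,\beta)^3$. Hence (3) holds throughout. By (2), the sliders pass every check. They have speed at most 4, so $\mathcal M$ halts by Lemma 6.

Conversely, suppose $\mathcal M$ halts, and follow the intended motion on its interval $[0,T^*]$. For every $t$ in this interval and every $j$, the interval contains a check time $t'\in j+4\mathbb Z$ with
$$|t-t'|\le3\min\big(1,\operatorname{dist}(t,j+4\mathbb Z)\big).$$
Take the nearest point of $j+4\mathbb Z$ if it lies in the interval. Otherwise it is at distance at least 1, and we take the one on the other side of $t$.

Since $F$ changes at rate at most $1/150$, (2) gives $\Phi(t)\ge F(t')>0$. Thus all $\Phi$ exceed $C\delta_1$ throughout, for some $0<\delta_1\le\delta_0$. They exceed $C\delta_0$ during the first and last five time units.

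Use standard placements. During $[0,4]$, raise each data robot from $Z_0=-\delta_0$ to $-\delta_1$ in the two time units when its bank moves at no more than half speed. During $[4,5]$, reduce $\delta$ linearly to $\delta_1$. Undo these adjustments, in reverse order, during the last five time units. The resulting motion is contact-free and has the required endpoints.

The data robots have Euclidean speed at most 1. For fixed $\delta$, every other robot has at most two varying coordinates, each changing at rate at most $\frac12+\frac1{150}$. Its speed is therefore below $3/4$. Changing $\delta$ adds less than $1/4$. So the speed limit holds in both norms, and $T^*$ is a whole number of turns. ∎

## 7 Other Classes of Closed Obstacles

We return to the setting of [9], with no angle and a single target point. An *obstacle language* is a first-order structure expanding $(\mathbb R,+,\cdot,<)$. Definable means definable without parameters.

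**Theorem 6.** *Suppose an obstacle language defines an open subset of $\mathbb R$ with infinitely many components. Then it defines an open set $S\subseteq\mathbb R^4$ in which safe reachability of $(5,5,5,5)$ by $\mathcal H_4$, from a given rational state, is undecidable.*

*Proof.* Apply $x\mapsto x/(1+|x|)$ to make the given set bounded. The distinct lengths of its components then form a definable decreasing sequence tending to zero. Let
$$D=\{-1,0,1,2,3\}\cup\{4-l:\ l<1\text{ is such a length}\}.$$
List $D$ as $a_{-1}<a_0<a_1<\cdots$. Let $\varphi:[-1,\infty)\to[-1,4)$ satisfy $\varphi(k)=a_k$ and be affine between consecutive integers. Applied coordinatewise, $\varphi$ and its inverse preserve runs of $\mathcal H_4$. They also fix the start states of Section 5.2.

Use the pieces of $S_4$ of nonnegative level. Let $V$ be the union of the images of the non-final pieces. Let $V'$ be the union of the four half-spaces $x_i>4$ and the images of the final pieces, with the bounds on their spare coordinates dropped. Put $S=V\cup V'$.

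This set is open. It is definable because membership in an image of level $k$ is a semialgebraic condition on the point and on $a_{k-1},\dots,a_{k+4}$. The same finitely many conditions occur at every level, so it suffices to quantify over six consecutive elements of $D$.

If $\mathcal M$ halts, follow the image of the run in Lemma 3 into a final piece. Raise the spare coordinate to 5, and then the other three.

Conversely, a run to the target must leave $V$. Just before it first does so, it is in $V\cap V'$. The half-spaces miss $V$, so this point lies in an enlarged final piece. By Lemma 4, the spare coordinate of that piece is a data coordinate of an adjacent piece, and so satisfies its original bounds. Applying $\varphi^{-1}$ to the run so far gives a safe run in $S_4$ that reaches a final piece. By Lemma 5, $\mathcal M$ halts. ∎

For example, van den Dries [5] proved that the real field with a predicate for $2^{\mathbb Z}$ has a decidable theory. In this language every iteration of the bounded algorithm of [9] is a decidable sentence. Theorem 6 applies through the open set $(0,\infty)\setminus2^{\mathbb Z}$, so no effective termination check can make that algorithm a decision procedure.

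## 8 Conclusion

An open safety set with a finite cell cover does not guarantee decidability once one variable is an angle. Speed limits and periodic deadlines together provide memory, and the system can tighten its own tolerance. This already happens for translating polyhedra in three-space with one rotating box.

Each successful run in our constructions has positive clearance, but there is no uniform lower bound on it. Theorem 5 uses many non-convex robots, and we have not tried to minimize their number. We leave open the polyhedral periodic problem with at most four variables, including the case of a point in three-space with a clock.

## References

1. R. Alur, A. Trivedi, D. Wojtczak. Optimal scheduling for constant-rate multi-mode systems. HSCC, 2012.
2. E. Asarin, A. Bouajjani. Perturbed Turing machines and hybrid systems. LICS, 2001.
3. M. Blondin, P. Offtermatt, A. Sansfaçon-Buchanan. Verifying linear temporal specifications of constant-rate multi-mode systems. LICS, 2023. arXiv:2304.13816.
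4. J. Canny, J. Reif. New lower bound techniques for robot motion planning problems. FOCS, 1987.
5. L. van den Dries. The field of reals with a predicate for the powers of two. *Manuscripta Mathematica* 54, 1985.
6. M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. CSL, 1999.
7. T. Henzinger, P. Kopke, A. Puri, P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences* 57, 1998.
8. T. Henzinger, J.-F. Raskin. Robust undecidability of timed and hybrid systems. HSCC, 2000.
9. S. N. Krishna, A. Kumar, F. Somenzi, B. Touri, A. Trivedi. The reach-avoid problem for constant-rate multi-mode systems. ATVA, 2017. arXiv:1707.04151.
10. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
11. J. Reif. Complexity of the mover's problem and generalizations. FOCS, 1979.
12. J. Reif, M. Sharir. Motion planning in the presence of moving obstacles. *Journal of the ACM* 41, 1994.
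13. J. Reif, Z. Sun. On frictional mechanical systems and their computational power. *SIAM Journal on Computing* 32, 2003.
14. J. Schwartz, M. Sharir. On the "piano movers" problem II. *Advances in Applied Mathematics* 4, 1983.
15. K. Sutner, W. Maass. Motion planning among time dependent obstacles. *Acta Informatica* 26, 1988.
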